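\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\hM}{\widehat M}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hw}{\widehat w}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Invariant Measures from Two Samples per Cell:\\ Traps and Fluctuations in the Monte--Carlo Ulam Method}
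\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to estimate the invariant measure of a dynamical system is to sort $N$ observed transitions into $n$ cells and compute the stationary vector of the resulting Markov matrix. Botvinick-Greenhouse proposed choosing the cells to minimize the variance of the matrix entries. We ask what the variance of the stationary vector itself is, and how few samples a cell can hold. We answer both questions for smooth expanding maps in any dimension, with arbitrary shape-regular cells, and for hyperbolic toral automorphisms on almost all prime grids. Once every cell holds two samples, the only asymptotic obstruction to convergence is that the samples may seal off a short periodic orbit. This is avoided with probability bounded away from zero. For Markov partitions of the circle with $r$ samples per cell, that probability tends to $1/\zeta(r)$, where $\zeta$ is a dynamical zeta function. When no orbit is sealed off, the stationary vector is unique with high probability and satisfies a central limit theorem. With equal counts in cells of equal invariant mass, the variance is $\sigma^2/(N-n)$, where $\sigma^2$ is the Green--Kubo variance of the observable. Thus the shapes of the cells do not affect the variance, and each cell costs exactly one sample.
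\end{abstract}

\section{Introduction}

Finite Markov models are among the most widely used tools for extracting the long-term statistics of a dynamical system from data. In Ulam's method \cite{ulam,li}, the state space is divided into cells $C_1,\dots,C_n$, and a map $T$ is replaced by the matrix $M$ of transition probabilities between cells. The stationary vector $\pi$ of $M$ then approximates the physical invariant measure. In practice $M$ is unknown. One observes $N_i$ pairs $(x,T(x))$ with $x\in C_i$, forms the matrix $\hM$ of transition frequencies, and computes its stationary vector $\hpi$.

In his work on system identification from invariant measures, Botvinick-Greenhouse \cite[Section 4.2]{bg} asks how the cells should be placed, given a budget of $N=\sum_iN_i$ samples. His first principle of optimal variance reduction, (V1), minimizes the largest variance $M_{ij}(1-M_{ij})/N_i$ of an entry of $\hM$. Its computable substitute, (V2), maximizes $\min_iN_i$ and therefore puts the same number of samples in every cell. Both principles concern individual entries, while the output of the method is an eigenvector. This suggests the following question.

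\begin{quote}
\emph{What is the variance of the estimated invariant measure, how does it depend on the partition, and how many samples per cell does it require?}
\end{quote}

The usual perturbation bound multiplies the error in a row of $\hM$ by a mixing time, which grows with $n$. It gives no information when the $N_i$ stay bounded, since the rows then carry errors of order one. We show that the question has an exact answer even in this regime.

In Section \ref{sec:traps}, we describe how the method fails. The samples near an unstable periodic orbit may all happen to remain near it, which gives $\hM$ a spurious stationary vector. We show that two samples per cell keep the expected number of these traps bounded, and we express the probability of avoiding them through a zeta function; see Theorems \ref{thm:traps} and \ref{thm:zeta}. For the doubling map with two samples in each dyadic cell, this probability tends to $1/2$.

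In Section \ref{sec:clt}, we show that there is no other obstruction, and we find the limit law of the error; see Theorem \ref{thm:clt}. For a (V2) partition into cells of equal invariant mass, the result is that, in the absence of traps,
\begin{equation}\label{eq:intro}
\sqrt{N-n}\,\big(\hpi\varphi-\pi\varphi\big)\ \Longrightarrow\ \mathcal N\big(0,\sigma^2(\varphi)\big).
\end{equation}
Here $\sigma^2(\varphi)$ is the variance in the central limit theorem for Birkhoff sums of the observable $\varphi$. The limit holds as $n\to\infty$ throughout the range $N\ge2n$.

Section \ref{sec:background} fixes the setting and reviews related work, and Section \ref{sec:conclusions} concludes. Complete proofs appear in Appendix \ref{app}.

\section{Background}\label{sec:background}

\subsection{Ulam's Method and Monte--Carlo Integration}

Let $T:X\to X$ be a map, $\mu$ a probability measure from which data are sampled, and $\{C_i\}_{i=1}^n$ a Borel partition of $X$. Write $\mu_i$ for $\mu$ conditioned on $C_i$. Given independent samples $x^i_1,\dots,x^i_{N_i}\sim\mu_i$, set
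\[
M_{ij}:=\mu_i(T^{-1}C_j),\qquad \hM_{ij}:=\frac1{N_i}\sum_{a=1}^{N_i}\chi_{C_j}\big(T(x^i_a)\big).
\]
The partition and the counts $N_i$ are deterministic. Equivalently, the data are i.i.d.\ with law $\mu$ and we condition on the counts, as in the variance calculation of \cite{bg}. The rows of $\hM$ are independent.

A \emph{stationary vector} of $\hM$ is a probability row vector with $\hpi\hM=\hpi$. It represents the measure $\sum_i\hpi_i\mu_i$. We identify an observable $\varphi$ with the column vector $\varphi_i=\int\varphi\,d\mu_i$, so that $\hpi\varphi$ is the estimated mean of $\varphi$.

\subsection{Chaotic Maps and Regular Partitions}

We consider a sequence of partitions with $n\to\infty$ and write $h:=n^{-1/d}$, where $d=\dim X$.

\begin{assumption}\label{ass}
There is a constant $C_0$ such that $r:=\min_iN_i\ge2$, $\max_iN_i\le C_0r$, and one of the following holds.
\begin{itemize}
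\item[(a)] \emph{(Expanding maps.)} $X$ is a closed connected Riemannian manifold, and $T$ is $C^2$ with $|DT\,v|\ge\lambda|v|$ for some $\lambda>1$. The measure $\mu$ has a positive Lipschitz density. Each cell has diameter at most $C_0h$ and contains a ball of radius $h/C_0$.
\item[(b)] \emph{(Toral automorphisms.)} $X=\mathbb T^d$, the map $T$ is given by a hyperbolic matrix $L\in GL_d(\mathbb Z)$, and $\mu$ is Lebesgue measure. The cells are the $n=m^d$ cubes of the uniform grid, where $m$ is an admissible prime.
\end{itemize}
\end{assumption}

Admissible primes are defined in Appendix \ref{app:geometry}. All but $(\log x)^{O(1)}$ of the primes below $x$ are admissible. The number $r$ may stay bounded or grow at any rate. Case (b) also describes the matrices of the modified cat map $g\circ T\circ g^{-1}$ of \cite[Section 4.3.1]{bg}, when data are drawn from its invariant measure and the cells are the images of the grid squares under $g$.

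In both cases, $T$ has a unique absolutely continuous invariant probability measure $\mu^*$. Its density is positive and Lipschitz, and
\begin{equation}\label{eq:mixing}
|\Cov_{\mu^*}(f,f'\circ T^s)|\le Ce^{-cs}\|f\|_{\rm Lip}\|f'\|_{\rm Lip};
\end{equation}
see \cite{baladi,bowen}. Hence the \emph{Green--Kubo variance}
\[
\sigma^2(\varphi):=\Var_{\mu^*}(\varphi)+2\sum_{s\ge1}\Cov_{\mu^*}(\varphi,\varphi\circ T^s)
\]
is finite for Lipschitz $\varphi$. For large $n$, the exact matrix $M$ has a unique stationary vector $\pi$. The discretization bias $\pi\varphi-\int\varphi\,d\mu^*$ vanishes if $\mu=\mu^*$ and is $O(h\log^5n)$ in general; see Proposition \ref{prop:geometry}. Our subject is the sampling error $\hpi\varphi-\pi\varphi$.

\subsection{Related Work}

Monte--Carlo versions of Ulam's method were studied by Hunt \cite{hunt} and Murray \cite{murraythesis}; see \cite{kks} for a survey. Junge and Koltai \cite{jk} derive sample counts by prescribing a tolerance for the matrix entries. Murray \cite{murray} optimizes the partition for the exact matrix, and the data-adaptive method of \cite{bg} is developed further in \cite{hby}. For fixed $n$ and $N\to\infty$, asymptotic normality of $\hpi$ follows from the delta method and the perturbation identity of Schweitzer \cite{schweitzer}, which we also use. We know of no earlier limit law for the stationary vector of a Monte--Carlo Ulam matrix with boundedly many samples per cell.

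The closest results concern random directed graphs. If $M_{ij}=1/n$, then $\hM$ is the random walk on a random $r$-out graph, whose stationary vector was studied by Addario-Berry, Balle, and Perarnau \cite{abp}. For directed configuration models, Bordenave, Caputo, and Salez \cite{bcs} approximate the stationary vector by a local martingale and compute moments by running several walkers in one environment. We borrow both ideas. In those models the edges are placed without geometric constraints. Here they must lie in a fixed graph of bounded degree, which in general is not locally a tree. The two-walker method is also standard for walks in random environments \cite{bs}, and our use of self-avoiding path matrices follows Massouli\'e \cite{massoulie}. With one sample per cell, $\hM$ is a map of a finite set, and the problem resembles the study of round-off in \cite{lanford}.

\section{Spurious Periodic Orbits}\label{sec:traps}

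\subsection{Traps}

Mark a point $x_i$ in each cell. For a periodic orbit $\gamma$ of period $|\gamma|$, define its \emph{tube} by
\[
\cT_\gamma:=\{i:\dist(x_i,\gamma)\le C_1h\},
\]
where $C_1$ is a sufficiently large constant. In case (b), we take $x_i=hi$ for $i\in(\mathbb Z/m)^d$, and we measure a vector by the larger of adapted norms of its stable and unstable components.

\begin{definition}[Trap]
The orbit $\gamma$ is \emph{trapped} if $\hM$ has a stationary vector supported in $\cT_\gamma$. We write $q_\gamma$ for the probability of this event, and $\cE_n$ for the event that no orbit of period at most $\ell:=\lfloor(\log n)^{1/4}\rfloor$ is trapped.
\end{definition}

Our first result shows that traps are rare enough to be avoided, and that those which occur have bounded period with high probability.

\begin{theorem}\label{thm:traps}
Under Assumption \ref{ass}, there are constants $c,C>0$ such that, for large $n$, the orbits of period at most $\ell$ are trapped independently,
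\[
\sum_{j\le|\gamma|\le\ell}q_\gamma\le Ce^{-cj}\quad\text{for all }j\ge1,\qquad\text{and}\qquad e^{-Cr}\le1-\Prob(\cE_n)\le\min\{1-c,\ Ce^{-cr}\}.
\]
\end{theorem}

\subsection{The Probability of Success}

In general, $q_\gamma$ depends on the position of $\gamma$ relative to the cells. For Markov partitions it has an intrinsic limit. Let $T$ be an orientation-preserving expanding circle map with $T(0)=0$, and let $\Lambda_\gamma=\prod_{p\in\gamma}T'(p)$. Consider the dynamical zeta function \cite{ruelle}
\[
\zeta(r):=\prod_\gamma\big(1-\Lambda_\gamma^{-r}\big)^{-1}.
\]
Here we regard $T$ as a map of $[0,1]$ with full branches, so the fixed point $0\equiv1$ is counted twice.

\begin{theorem}\label{thm:zeta}
In case (a), let $T$ be such a circle map. Suppose that the cells are intervals whose set $F$ of endpoints satisfies $T(F)\subseteq F$ and has $0$ as its only periodic point. If $N_i=r$ for all $i$, where $r\ge2$ is fixed, then
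\[
\lim_{n\to\infty}\Prob(\cE_n)=\frac1{\zeta(r)}>0.
\]
If instead $N_i=1$ for all $i$, the limit is $0$.
\end{theorem}

Such partitions exist at all scales. One may take the maximal cylinder intervals of $\mu^*$-measure at most $\delta$. Their lengths are comparable by bounded distortion, and $T(F)\subseteq F$ because applying $T$ to a cylinder cannot decrease its measure.

For $T(x)=bx\bmod1$ on $b$-adic grids, $\zeta(r)=\exp\sum_{s\ge1}b^{s(1-r)}/s$. The limiting probability is therefore $1-b^{1-r}$. Theorems \ref{thm:traps} and \ref{thm:zeta} are proved in Appendix \ref{app:traps}.

\section{Fluctuations of the Estimated Invariant Measure}\label{sec:clt}

\subsection{A Central Limit Theorem}

We now state our main result, which describes $\hpi$ when no trap is present.

\begin{theorem}\label{thm:clt}
Under Assumption \ref{ass}, and conditionally on $\cE_n$, the matrix $\hM$ has a unique stationary vector $\hpi$ with probability tending to one. Let $\varphi$ be Lipschitz in case (a), or smooth in case (b). There are deterministic numbers $\kappa_n$ satisfying
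\begin{equation}\label{eq:kappa}
\min_i\frac{\pi_i}{N_i-1}\ \le\ \kappa_n\ \le\ \max_i\frac{\pi_i}{N_i-1}
\end{equation}
such that, conditionally on $\cE_n$,
\[
\kappa_n^{-1/2}\big(\hpi\varphi-\pi\varphi\big)\ \Longrightarrow\ \mathcal N\big(0,\sigma^2(\varphi)\big).
\]
\end{theorem}

A formula for $\kappa_n$ is given in \eqref{eq:kappaformula}. Together with Theorem \ref{thm:traps}, this result settles how many samples are required for consistency.

\begin{corollary}\label{cor:consistent}
Under Assumption \ref{ass}, the largest Wasserstein distance from $\mu^*$ to a stationary measure of $\hM$ tends to zero in probability if and only if $r\to\infty$. The growth of $r$ may be arbitrarily slow.
\end{corollary}

\subsection{Optimal Variance Reduction}

Since $\sum_i\pi_i=1$ and $\sum_i(N_i-1)=N-n$, the upper bound in \eqref{eq:kappa} is at least $1/(N-n)$. It is asymptotically smallest when the design is \emph{balanced}, by which we mean that
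\begin{equation}\label{eq:balanced}
N_i-1=(1+o(1))\,(N-n)\,\pi_i\qquad\text{uniformly in }i.
\end{equation}
That is, each cell receives one sample, and the others are shared in proportion to invariant mass. The two bounds in \eqref{eq:kappa} then agree.

\begin{corollary}\label{cor:balanced}
Suppose that Assumption \ref{ass} and \eqref{eq:balanced} hold. Conditionally on $\cE_n$, the limit \eqref{eq:intro} holds, and
\[
\sum_{i=1}^n\frac{(\hpi_i-\pi_i)^2}{\pi_i}-\frac n{N-n}\longrightarrow0\qquad\text{in probability}.
\]
\end{corollary}

Theorem \ref{thm:clt} and its corollaries are proved in Appendices \ref{app:moments}--\ref{app:final}.

\subsection{Discussion}

When the data come from the invariant measure, equal counts in cells of equal mass form a balanced design. This justifies (V2) at the level of the invariant measure. It also shows that refining (V2) by (V1) gains nothing in the limit. Reshaping regular cells at fixed masses can change the variances of the entries, but it leaves \eqref{eq:intro} unchanged.

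More generally, if $N_i=(1+o(1))N\pi_i$, then \eqref{eq:kappa} gives $\kappa_n\ge(1-o(1))/N$. With such data, no regular partition improves on the variance $\sigma^2(\varphi)/N$ of a time average along one orbit of length $N$. A (V2) partition into cells of equal mass comes within the factor $r/(r-1)$ of this value. For $r=2$, the estimated density has relative $L^2$ error tending to $1$, and yet smooth observables are estimated with only twice the variance of a time average.

The correction $N-n$ has a simple heuristic explanation. The sampling error in row $i$ enters $\hpi\varphi$ with the random weight $\hpi_i$. The fluctuation of this weight is caused by sampling errors in the cells upstream, which carry random weights of their own. Each generation contributes a factor $1/r$ to the variance, and $r^{-1}+r^{-2}+\cdots=1/(r-1)$. The main work is to show that the cycles of $\hM$, through which errors feed back into themselves, do not spoil this sum.

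\section{Conclusions}\label{sec:conclusions}

For expanding maps and toral automorphisms, the sampling error of Ulam's method has two parts. One is a set of traps at short periodic orbits, which is empty with positive probability as soon as each cell has two samples. The other is a Gaussian fluctuation, which for balanced designs matches that of a time average of length $N-n$.

Our results do not cover partitions fitted to the same samples that define $\hM$, such as $k$-means partitions. They also leave open nonlinear Anosov maps and strange attractors. The proof of Theorem \ref{thm:clt} uses the dynamics only through Appendix \ref{app:geometry}, so it applies to any system for which the estimates there can be verified.

\appendix
\section{Appendix}\label{app}

Throughout, $n$ is large. The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line, but they do not depend on $n$ or $r$. We write $a\lesssim b$ for $a\le(\log n)^Cb$. Besides $\ell$, we use the time scales
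\[
\ell'=\lfloor(\log n)^{1/3}\rfloor,\qquad k=\lfloor c_1\log n\rfloor,\qquad t_0=\lceil\log^5n\rceil,\qquad t=\lceil\log^7n\rceil,
\]
where $c_1>0$ is so small that $\mathrm{Lip}(T)^k\le h^{-1/4}$.

An \emph{edge} is a pair $(i,j)$ with $M_{ij}>0$. A \emph{path} $\omega$ is a sequence of cells joined by edges. Its weights $w(\omega)$ and $\hw(\omega)$ are the products of the corresponding entries of $M$ and $\hM$. A path is \emph{simple} if its cells are distinct. A \emph{cycle} is a closed path with no other repetition, and its first cell is its \emph{root}. Simple paths and cycles use each row at most once, so they satisfy $\E\hw=w$.

Along an edge we have $\dist(Tx_i,x_j)\le Ch$. Consequently,
\begin{equation}\label{eq:follow}
\dist(T^sx_i,x_j)\le\tfrac12h^{1/2}\quad\text{if there is a path of length $s\le k$ from $i$ to $j$}.
\end{equation}

\subsection{Geometry of the Ulam Chain}\label{app:geometry}

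In case (b), a prime $m$ is \emph{admissible} if it divides none of the integers $\det(L^s-I)$ and none of the nonzero vectors $(L^\top)^sp-p'$, where $1\le s\le5t$ and $p,p'\in\mathbb Z^d$ have norm at most $\log n$. For $m\le x$, these conditions involve $(\log x)^{O(1)}$ nonzero integers, each of size $\exp((\log x)^{O(1)})$. They therefore exclude only $(\log x)^{O(1)}$ primes.

Let $(I_s)$ denote the stationary Markov chain with transition matrix $M$.

\begin{proposition}\label{prop:geometry}
In cases (a) and (b), the following hold.
\begin{enumerate}
\item[(P1)] All in-degrees and out-degrees are at most $C$. We have $\pi_i=(1+O(t_0h))\mu^*(C_i)\asymp1/n$, and $|M^s_{ij}-\pi_j|\le n^{-10}$ for $s\ge t_0$.
\item[(P2)] For $1\le s\le k$, we have $M^s_{ij}\le Cs^{-1/2}$. The paths of length $s$ from $i$ to $j$ occupy at most $C$ cells at any given time.
\item[(P3)] For $1\le s\le5t$ and $h\le\delta\le h^{1/2}$, we have $\Prob(\dist(x_{I_0},x_{I_s})\le\delta)\le C\delta^d$. In particular, $\tr M^s\le C$.
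\item[(P4)] At most $C^j$ orbits have period at most $j$. The tubes with $|\gamma|\le\ell'$ are disjoint and satisfy $|\cT_\gamma|\le C|\gamma|$. A path of length at most $k$ with both ends in these tubes lies in a single tube. A cycle of length $j\le\ell'$ lies in a tube with $|\gamma|\le j$, and a cycle in such a tube $\cT_\gamma$ has length at least $|\gamma|$. The tube of some fixed orbit $\gamma_0$ contains a cycle of weight at least $c$.
\item[(P5)] Let $g=\sum_{s\ge0}M^s(\varphi-\pi\varphi)$ and $v_i=\sum_jM_{ij}g_j^2-(Mg)_i^2$. Then $\|g\|_\infty\le Ct_0$, and $\sigma_n^2:=\sum_i\pi_iv_i\to\sigma^2(\varphi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: mixing.} A ball of radius $\delta\ge h$ meets at most $C(\delta/h)^d$ cells, which bounds the degrees. Let $M^*$ be the Ulam matrix defined with $\mu^*$ in place of $\mu$. It preserves $\pi_i^*=\mu^*(C_i)$, and $M_{ij}=(1+O(h))M^*_{ij}$.

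On $L^2(\mu^*)$, let $Uf=f\circ T$, and let $Q$ be the conditional expectation onto the cells. Then $M^*=QU$ on piecewise constant functions. Applying \eqref{eq:mixing} to bump functions inside the cells gives $s=O(\log n)$ such that $\mu^*(C_i\cap T^{-s}C_j)\ge c\pi_i^*\pi_j^*$ for all $i,j$. Hence $\|QU^sf\|\le(1-c)\|f\|$ whenever $f$ is piecewise constant with mean zero. Put $f_u=(QU)^uf$. Since $U$ is an isometry,
\[
U^sf-f_s=\sum_{u<s}U^{s-1-u}(I-Q)Uf_u,\qquad\|(I-Q)Uf_u\|^2=\|f_u\|^2-\|f_{u+1}\|^2.
\]
By Cauchy--Schwarz,
\[
c\|f\|^2\le\|(I-Q)U^sf\|^2\le\|U^sf-f_s\|^2\le s\big(\|f\|^2-\|f_s\|^2\big).
\]
Thus, for $s_1=\lceil\log^4n\rceil$, the norm of $(M^*)^{s_1}$ on mean-zero functions is at most $e^{-c\log^2n}$. It follows that $M^{s_1}_{ij}=(1+O(s_1h))\pi_j^*$. This gives the estimate for $\pi$ and shows that $M^{s_1}$ contracts total variation by a factor $O(s_1h)$. Since $t_0/s_1\to\infty$, (P1) follows.

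This contraction also gives $\|g\|_\infty\le Ct_0$ and
\begin{equation}\label{eq:gk}
\sigma_n^2=\|g\|_{L^2(\pi)}^2-\|Mg\|_{L^2(\pi)}^2=\Var(\varphi_{I_0})+2\sum_{s=1}^{t_0}\Cov(\varphi_{I_0},\varphi_{I_s})+o(1).
\end{equation}

\emph{Step 2: (P2), (P3), and (P5) in case (a).} Over $5t$ steps, replacing $M$ by $M^*$ changes path probabilities by a factor $1+O(th)$, so we may work with $M^*$. Let $J$ be the Jacobian of $T$ with respect to $\mu^*$, and $J_s$ that of $T^s$. The function $J$ is Lipschitz, and $\sum_{Tx=y}1/J(x)=1$. Each point has at least two preimages, so $1/J\le\theta<1$.

The time reversal of $M^*$ moves from cell $j$ by drawing $y$ from $\mu^*$ conditioned on $C_j$, and then choosing a preimage $x$ with probability $1/J(x)$. Inverse branches contract. Hence each path of length $s$ ending at $j$ stays within $Ch$ of the orbit of some $z\in T^{-s}x_j$. For $s\le5t$, the reversed chain follows a given such orbit with probability at most $(1+Ch)^s/J_s(z)\le C/J_s(z)$.

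For $s\le k$, the points of $T^{-s}x_j$ are $ch^{1/4}$-separated, so at most one lies within $Ch$ of $x_i$. This proves (P2).

The probability in (P3) is at most
\[
\frac Cn\sum_j\ \sum_{z\in T^{-s}x_j,\ \dist(z,x_j)\le C\delta}\frac1{J_s(z)}.
\]
For each term, the inverse branch taking $x_j$ to $z$ has a fixed point $p$ within $C\delta$ of $x_j$, and $J_s(p)\asymp J_s(z)$ by bounded distortion. Each $p$ arises from at most $C(\delta/h)^d$ terms. Moreover, $\sum_{T^sp=p}1/J_s(p)\le C$, because small Bowen balls of length $s$ about these points are disjoint and have measure comparable to $1/J_s(p)$. This proves (P3).

Finally, couple the reversed chain with a true backward orbit whose branches are chosen with probabilities $1/J$. They choose corresponding branches for $s$ steps, and so stay within $Ch$, with probability $1-O(sh)$. Each covariance in \eqref{eq:gk} therefore differs from the corresponding covariance for $T$ by $O(t_0h)$. This proves (P5).

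\emph{Step 3: (P2), (P3), and (P5) in case (b).} Here $I_{s+1}=LI_s+e_s\pmod m$. The $e_s$ are i.i.d.\ copies of the integer part of $Ly$, with $y$ uniform in $[0,1)^d$. They are not constant, since $L$ does not map the unit cube into a translate of itself.

For $s\le k$, the sum $\sum_{u<s}L^{s-1-u}e_u$ has size $o(m)$, so we may work in $\mathbb Z^d$. Write the law of $e_u$ as a mixture with one component uniform on two points. The Erd\H os--Littlewood--Offord inequality \cite{erdos} states that a sum of $j$ nonzero vectors with independent fair signs has no atom larger than $Cj^{-1/2}$. It gives $M^s_{ij}\le Cs^{-1/2}$. The difference of two paths with the same ends satisfies $\Delta_{u+1}=L\Delta_u+O(1)$ and $\Delta_0=\Delta_s=0$, so it is bounded by hyperbolicity. This proves (P2).

By admissibility, $L^s-I$ is invertible modulo $m$. Hence $I_s-I_0$ is uniform, which proves (P3).

For (P5), truncate the Fourier series of $\varphi$ at frequency $\log n$. The uniform error is smaller than any power of $1/\log n$, so it does not affect the first $t_0$ terms of either Green--Kubo sum. For the chain, the characters with frequencies $p,p'$ are uncorrelated at lag $s$ unless $(L^\top)^sp\equiv p'\pmod m$. By admissibility, this congruence is an equality. In that case hyperbolicity bounds all intermediate frequencies by $C\log n$, so the noise and the cell averaging multiply the correlation by $1+O(t_0h\log n)$. Summing over frequencies and lags in \eqref{eq:gk} proves (P5).

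\emph{Step 4: tubes.} In both cases, distinct fixed points of $T^j$ are $C^{-j}$-separated. This bounds their number. It also shows that periodic points of period at most $\ell'$ are $C^{-\ell'^2}=n^{-o(1)}$-separated. Their tubes are therefore disjoint, and each step within a tube advances the nearest point of $\gamma$ by one. For large $C_1$, periodic shadowing puts every cycle of length $j\le\ell'$ in a tube with $|\gamma|\le j$.

A path of length at most $k$ that starts within $C_1h$ of $p\in\gamma$ stays within $h^{1/2}$ of the orbit of $p$, so it meets no other tube. For large $C_1$, the bound $C_1h$ on its unstable displacement propagates backward along the path, and the same bound on its stable displacement propagates forward. (In case (a), the entire displacement is unstable.) If the path ends in $\cT_\gamma$, it thus lies in $\cT_\gamma$.

In case (a), fix any orbit $\gamma_0$. The reversed chain stays in its tube for one step with probability at least $\min1/J$. Every cell $j$ of the tube thus has a predecessor $i$ in the tube with $M_{ij}\ge c$, and following predecessors produces the required cycle. In case (b), take $\gamma_0=\{0\}$. Each of the $2^d$ cubes touching $0$ has an edge to one of these cubes, with weight independent of $m$.
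\end{proof}

We will need a version of (P2) that survives conditioning on one sample in each cell. Call a process $(Y_s)$ a \emph{steered walk} if it moves along edges and $\Prob(Y_{s+1}=j\mid\text{past})\ge\frac12M_{Y_sj}$ for all $j$.

\begin{lemma}\label{lem:steered}
Every steered walk satisfies $\Prob(Y_{u+s}=j\mid Y_0,\dots,Y_u)\le C\theta^{\min(s,k)}$.
\end{lemma}

\begin{proof}
By conditioning on a later time, we may assume $s\le k$. By (P2), a walk from $Y_u$ that reaches $j$ after $s$ steps must lie, at each intermediate time, in a prescribed set of at most $C$ cells. Choose a constant $s_0$ such that every row of $M^{s_0}$ gives any such set mass at most $1/2$. The $s_0$-step law of the walk dominates $2^{-s_0}M^{s_0}$. Each block of $s_0$ steps therefore ends outside the prescribed set with conditional probability at least $2^{-s_0-1}$.
\end{proof}

\subsection{Spurious Periodic Orbits: Full Proofs}\label{app:traps}

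\begin{proof}[Proof of Theorem \ref{thm:traps}]
An orbit is trapped exactly when its tube contains a nonempty set that is closed under $\hM$. This depends only on the rows in the tube, which gives independence.

For $1\le a\le r$, let $f_a(i)$ be the cell containing $T(x^i_a)$. These random maps are i.i.d., and each has a cycle in every closed set. Thus $q_\gamma\le p_\gamma^r$, where $p_\gamma$ is the probability that $f_1$ has a cycle in $\cT_\gamma$. Such cycles have length between $|\gamma|$ and $C|\gamma|$. Lemma \ref{lem:steered} and (P3) give
\[
p_\gamma\le C|\gamma|\theta^{|\gamma|},\qquad\sum_{|\gamma|=j}p_\gamma\le\sum_{s\le Cj}\tr M^s\le Cj.
\]
Hence $\sum_{|\gamma|=j}p_\gamma^2\le Cj^2\theta^j$, which proves the first estimate because $r\ge2$.

By the matrix-tree theorem, $1-p_\gamma=\det(I-M|_{\cT_\gamma})$. For bounded $|\gamma|$, the matrix $M|_{\cT_\gamma}$ has bounded size, and by (P2) a bounded power of it has row sums at most $1/2$. Its eigenvalues are then bounded away from $1$, so $1-p_\gamma\ge c$. We conclude that $p_\gamma\le1-c$ for all $\gamma$ and that $\sum_\gamma p_\gamma^2\le C$. Both upper bounds for $1-\Prob(\cE_n)=1-\prod_\gamma(1-q_\gamma)$ follow.

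Finally, all samples on the cycle in $\cT_{\gamma_0}$ from (P4) follow that cycle with probability at least $c^{C_0r}$. Thus $q_{\gamma_0}\ge e^{-Cr}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeta}]
For each edge $(i,j)$, the interval $T(\overline{C_i})$ contains $\overline{C_j}$. Composing inverse branches along a cycle therefore gives a periodic point whose orbit lies in the closures of its cells. If the cycle lies in $\cT_\gamma$, then this orbit is $\gamma$, by expansivity.

For $\gamma\ne\{0\}$, the tube thus contains exactly one cycle, formed by the cells containing $\gamma$. For $\gamma=\{0\}$, it contains exactly two, namely the loops at the two cells adjacent to $0$. A trap occurs precisely when all samples on one of these cycles follow it.

If $(i,j)$ is an edge and $p\in\overline{C_i}$, then $M_{ij}=(1+O(h))|C_j|/(|C_i|\,T'(p))$. The lengths cancel around a cycle, so its weight tends to $\Lambda_\gamma^{-1}$. It is therefore sealed off with probability tending to $\Lambda_\gamma^{-r}$, independently of the other cycles. For $r\ge2$, the tail bound in Theorem \ref{thm:traps} lets us pass to the infinite product. For $r=1$, bounded distortion gives $\sum_{T^sp=p}1/(T^s)'(p)\ge c$ for every $s$, so the partial products tend to zero.
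\end{proof}

\subsection{Second Moments along Simple Paths}\label{app:moments}

Let $A_s(x,y)$ be the total $\hw$-weight of the simple paths of length $s$ from $x$ to $y$. This random variable is independent of row $y$ of $\hM$. We compare $A_s$ with the product
\[
B_s:=\hM^{(s)}\cdots\hM^{(2)}\hM^{(1)}
\]
of independent copies of $\hM$. The basic identity is
\begin{equation}\label{eq:pair}
\E\big[\hM_{ia}\hM_{ij}\big]=M_{ia}\Big(\big(1-\tfrac1{N_i}\big)M_{ij}+\tfrac1{N_i}\one_{j=a}\Big).
\end{equation}
For a simple path or cycle $\omega$, define $M^\omega$ as follows. If $\omega$ contains a step $i\to a$, replace row $i$ of $M$ by the expression in the large parentheses. Leave the other rows unchanged. Then $\E[\hw(\omega)\hw(\omega')]$ equals $w(\omega)$ times the $M^\omega$-weight of $\omega'$, for every simple $\omega'$. Since $N_i\ge2$, a chain with transition matrix $M^\omega$ is a steered walk.

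\begin{lemma}\label{lem:compare}
For $s,s'\le2t$,
\begin{align*}
\sum_y\big|\E[(\pi A_s)_y(\pi A_{s'})_y]-\E[(\pi B_s)_y(\pi B_{s'})_y]\big|&\le n^{-1-c},\\
\sum_{x,y}\pi_x\big|\E[A_t(x,y)^2]-\E[B_t(x,y)^2]\big|&\le n^{-1-c}.
\end{align*}
\end{lemma}

\begin{proof}
Each expectation is a sum over pairs of paths $(\omega,\omega')$ with the same final cell. Index time so that both paths end at time $0$. Their initial cells have law $\pi$. These cells are independent in the first estimate and equal in the second.

By \eqref{eq:pair}, the weight of a pair is its probability in the following experiment. The path $\omega$ is a stationary $M$-chain. Given $\omega$, the path $\omega'$ is a steered walk which moves according to $M$ outside the set $V$ of cells of $\omega$. For $A$, only pairs of simple paths are counted, and $\omega'$ uses $M^\omega$. For $B$, it uses the modified row only at times $u$ with $\omega'_u=\omega_u$.

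Call a pair \emph{clean} if both paths are simple and $\omega_u=\omega'_v$ implies $u=v$. Clean pairs have the same weight for $A$ and $B$. It suffices to show that, in each experiment, the counted pairs with $\omega_0=\omega_0'$ that are not clean have probability at most $n^{-1-c}$.

Fix $\omega$. An \emph{excursion} is the part of $\omega'$ between consecutive visits to $V$. We use three estimates.
\begin{enumerate}
\item[(i)] With independent initial cells, $\omega'$ visits $V$ with probability $\lesssim1/n$. Indeed, it is a stationary $M$-chain until its first visit.
\item[(ii)] Given the past up to a visit, the probability of then completing an excursion longer than $k$ is $\lesssim n^{-c}$, by Lemma \ref{lem:steered}. For an excursion longer than $t_0$, it is $\lesssim1/n$, by (P1).
\item[(iii)] With equal initial cells, the probability that $\omega'_0\in V$ and no excursion is longer than $t_0$ is at most $n^{-10}$. Indeed, split time into blocks of length $2t_0$. The second half of each block must contain a visit, which has conditional probability at most $1/2$ by Lemma \ref{lem:steered}.
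\end{enumerate}
In all cases, it follows that $\Prob(\omega'_0=\omega_0\mid\omega)\lesssim1/n$.

Call $\omega$ \emph{tangled} if some path of length $a$, with $0\le a\le k$, leads from $\omega_u$ to $\omega_{u'}$, where $u'\ne u+a$. Non-simple paths are tangled. If we continue a tangled $\omega$ for $k$ more steps, then \eqref{eq:follow} shows that the marked points of $\omega_{u'}$ and $\omega_{u+a}$ are within $h^{1/2}$. By (P3), $\omega$ is tangled with probability $\lesssim n^{-1/2}$. Pairs with $\omega$ tangled therefore contribute $\lesssim n^{-3/2}$. By symmetry, the same is true of pairs with $\omega'$ tangled.

Suppose that neither path is tangled. To a visit $\omega'_v=\omega_u$, assign the offset $u-v$. The offset can change only during an excursion longer than $k$. The final offset is zero, and a pair that is not clean has a visit with nonzero offset.

With independent initial cells, such a pair must first visit $V$ and later complete an excursion longer than $k$. By (i) and (ii), this has probability $\lesssim n^{-1-c}$. With equal initial cells, the initial offset is also zero, so there are at least two excursions longer than $k$. By (iii), we may assume that one of them is longer than $t_0$. Summing over their starting times and applying (ii) twice gives the same bound.
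\end{proof}

The second moments of $B_s$ satisfy a renewal equation, which is the source of the denominators $N_i-1$.

\begin{lemma}\label{lem:renewal}
There is a deterministic vector $z$ with
\begin{equation}\label{eq:z}
(1-o(1))\min_i\frac{\pi_i}{N_i-1}\le z_y\le\max_i\frac{\pi_i}{N_i-1}
\end{equation}
such that $\E[(\pi B_s)_y(\pi B_{s'})_y]=\pi_y\big(N_yz_y+o(1/n)\big)$, uniformly in $y$ and in $s,s'\ge\ell$. Moreover,
\[
\sum_x\pi_x\E[B_t(x,y)^2]-\E[(\pi B_t)_y^2]\le n^{-9}.
\]
\end{lemma}

\begin{proof}
Define
\[
K_u(y,i)=\frac{\pi_i}{\pi_y}\Big(\sum_jM_{ij}(M^{u-1}_{jy})^2-(M^u_{iy})^2\Big)\ge0,\qquad b_u(y)=\frac1{\pi_y}\sum_i\pi_i(M^u_{iy})^2.
\]
Stationarity gives $\sum_iK_u(y,i)=b_{u-1}(y)-b_u(y)$. We have $b_0=1$ and $b_\infty=\pi$. Lemma \ref{lem:steered} gives $b_u(y)\le\max_iM^u_{iy}\le C\theta^{\min(u,k)}$, and (P1) gives $0\le b_u-\pi\le n^{-10}$ for $u\ge t_0$.

By \eqref{eq:pair}, the matrix $\E[\hM\otimes\hM]$ differs from $M\otimes M$ only in the rows $(i,i)$. There the difference is $N_i^{-1}(M_{ij}\one_{j=j'}-M_{ij}M_{ij'})$. Expand its $s$-th power according to the last occurrence of this difference. For any probability vector $\nu$, the quantity $\alpha^\nu_s(y):=\E[(\nu B_s)_y^2]/\pi_y$ then satisfies
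\begin{equation}\label{eq:renewal}
\alpha^\nu_s(y)=\frac{(\nu M^s)_y^2}{\pi_y}+\sum_{u=1}^s\sum_iK_u(y,i)\frac{\alpha^\nu_{s-u}(i)}{N_i}.
\end{equation}

Take $\nu=\pi$, so that the first term is $\pi_y$, and iterate. The terms containing $j$ kernels $K_{u_1},\dots,K_{u_j}$ sum to at most $2^{-j}\max\pi$. Such a term is included in $\alpha_s^\pi$ exactly when $u_1+\dots+u_j\le s$. Hence $\alpha_s^\pi$ increases to a limit $\alpha$, and by dominated convergence
\[
0\le\alpha-\alpha^\pi_\ell\le\max\pi\sum_{j\ge1}2^{-j}j\,\|b_{\lfloor\ell/j\rfloor}\|_\infty=o(1/n).
\]
Put $z_y=\alpha(y)/N_y$ and $K=\sum_uK_u$. Then
\begin{equation}\label{eq:zeq}
N_yz_y=\pi_y+\sum_iK(y,i)z_i,\qquad\sum_iK(y,i)=1-\pi_y.
\end{equation}
Evaluating \eqref{eq:zeq} at a maximum and at a minimum of $z$ gives \eqref{eq:z}. Since $\pi M=\pi$, the sequence $\pi B_s$ is a martingale. The mixed moment thus equals $\pi_y\alpha^\pi_{\min(s,s')}(y)$, which proves the first claim.

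Next, $\beta_s:=\sum_x\pi_x\alpha_s^{\delta_x}-\alpha_s^\pi$ satisfies \eqref{eq:renewal} with first term $b_s-\pi\in[0,1]$. Hence $0\le\beta_s\le2$. Separating the terms with $u>t_0$ gives, for $j\ge1$,
\[
\sup_{s\ge jt_0}\|\beta_s\|_\infty\le2n^{-10}+\tfrac12\sup_{s\ge(j-1)t_0}\|\beta_s\|_\infty.
\]
Since $t/t_0\sim\log^2n$, we obtain $\|\beta_t\|_\infty\le n^{-9}$.
\end{proof}

From now on, write
\[
A=A_t,\qquad\rho=\pi A,\qquad D=A-\one\rho,\qquad R=\hM^t-A\ge0.
\]
We use unweighted vector norms and the Frobenius norm $\|\cdot\|_F$. Since $\sum_x\pi_xD(x,y)^2=\sum_x\pi_xA(x,y)^2-\rho_y^2$, Lemmas \ref{lem:compare} and \ref{lem:renewal} give
\begin{equation}\label{eq:HS}
\E\|D\|_F^2\le n^{-c},\qquad\E\|\rho\|_2^2\le C/n,\qquad\E\|\rho-\pi A_\ell\|_2^2=o(1/n).
\end{equation}
In particular, $\E\|A\|_F^2\le C$. By (P3), a stationary $M$-chain repeats a cell within $4t$ steps with probability $\lesssim1/n$. Since simple paths have unbiased weights,
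\begin{equation}\label{eq:R}
\E\sum_{x,y}R(x,y)\lesssim1,\qquad\E\|\rho R\|_1+\E\|\rho A-\pi A_{2t}\|_1\le1-\E\|\pi A_{2t}\|_1\lesssim1/n.
\end{equation}

We now introduce the observable. With $g$ as in (P5), put $\xi=(\hM-M)g$ and $S_s=\pi A_s\xi$. The entry $\xi_y$ depends only on row $y$, has mean zero, and has variance $v_y/N_y$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Prob\big(|\xi_y|>a/\sqrt r\big)\le2e^{-ca^2/t_0^2}.
\end{equation}

\begin{lemma}\label{lem:xi}
For $\ell\le s,s'\le2t$, we have $\E[S_sS_{s'}]=\sum_y\pi_yv_yz_y+o(1/N)$. Moreover, $\E\|A\xi\|_2^2\lesssim1/r$.
\end{lemma}

\begin{proof}
Expand $\E[S_sS_{s'}]$ and $\sum_x\pi_x\E[(A\xi)_x^2]$ over pairs of simple paths $\omega,\omega'$ with final cells $y,y'$.

If $y=y'$, then $\xi_y^2$ is independent of both path weights. By Lemmas \ref{lem:compare} and \ref{lem:renewal}, (P5), and $N\asymp nr$, these terms contribute $\sum_y\pi_yv_yz_y+o(1/N)$ to the first quantity. They contribute $\lesssim\E\|A\|_F^2/(nr)$ to the second.

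If $y\ne y'$, the term has mean zero unless $y\in\omega'$ and $y'\in\omega$. Let $W\le1$ be the total $\hw$-weight of such pairs, including the weights of their initial cells. By \eqref{eq:hoeffding}, their contribution is at most
\[
\E[W\|\xi\|_\infty^2]\lesssim(\E W+n^{-10})/r.
\]
In such a pair, $\omega'$ visits the final cell of $\omega$ and then returns to a cell of $\omega$. Between these two times it moves according to $M$. Let $q(\omega)$ be the probability that an $M$-chain from the final cell returns to $\omega$ within $2t$ steps. By (P3), $\E q(\omega)\lesssim1/n$. Thus $\E W\lesssim1/n$ for equal initial cells. For independent initial cells, estimate (i) in the proof of Lemma \ref{lem:compare} and the Markov property give $\E W\lesssim1/n^2$. Both claims follow.
\end{proof}

\subsection{From Simple Paths to the Stationary Vector}\label{app:escape}

By \eqref{eq:HS}, the matrix $A$ is close to having rank one. To transfer this to $\hM$, we must show that its walk cannot keep intersecting itself for long, wherever it starts. This is the only step that uses $\cE_n$.

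\begin{lemma}\label{lem:escape}
On $\cE_n$, outside an event of probability $o(1)$, the series $G=\sum_{j\ge0}R^j$ converges and has row sums at most $n^{o(1)}$.
\end{lemma}

\begin{proof}
Let $\widehat P_x$ be the law of the $\hM$-walk from $x$, with $\hM$ held fixed. Let $\cP$ and $\cP'$ be the unions of the tubes with $|\gamma|\le\ell$ and $|\gamma|\le\ell'$, respectively. By (P4), $|\cP|\le C^\ell$ and $|\cP'|\le C^{\ell'}$. A \emph{run} is a simple stretch of the walk of length $2t$.

\emph{Step 1: long cycles.} Call $x$ \emph{good} if, with $\widehat P_x$-probability at least $1/2$, the first $2t$ steps form a run or meet $\cP$. Let $W$ be the total $\hw$-weight of the cycles of length at most $2t$ whose root is not good.

For a cycle $\omega$, let $\Prob^\omega$ be the law of $\hM$ when the first sample in each cell of $\omega$ is conditioned to follow $\omega$. The samples within a cell are exchangeable, so
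\[
\E W=\sum_\omega w(\omega)\,\Prob^\omega(\text{the root of $\omega$ is not good}).
\]
Under $\Prob^\omega$, the rows are independent with mean $M^\omega$. After averaging over $\Prob^\omega$, the walk up to its first repeated cell is therefore an $M^\omega$-chain, and hence a steered walk. If it repeats a cell without meeting $\cP$, then by (P4) its first cycle is longer than $\ell$. By Lemma \ref{lem:steered}, this has probability $\lesssim\theta^\ell$. Markov's inequality and (P3) now give $\E W\lesssim\theta^\ell$. Since $\theta^\ell$ is smaller than any power of $1/\log n$, we have $W\le1/(4t)$ with probability $1-o(1)$.

On this event, a walk from any cell traverses one of the cycles counted by $W$ during its first $2t$ steps with probability at most $1/2$. Otherwise it makes a run or reaches a good cell. Thus, from every cell, with probability at least $1/4$ it completes a run or meets $\cP$ by time $4t$.

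\emph{Step 2: exits from the tubes.} An \emph{exit} is a cell outside $\cP$ that receives an edge from $\cP$. There are at most $C^\ell$ exits. By (P4), no path of length less than $k$ from an exit meets $\cP'$. By Lemma \ref{lem:steered}, an $M$-chain from an exit therefore meets $\cP'$ within $2t$ steps with probability $\lesssim C^{\ell'}\theta^k$. It closes a cycle longer than $\ell'$ with probability $\lesssim\theta^{\ell'}$. If neither happens, it makes a run.

Simple paths have unbiased weights, and $\ell=o(\ell')$. Markov's inequality and a union bound show that, with probability $1-o(1)$, the $\hM$-walk from every exit begins with a run with probability at least $1/2$.

\emph{Step 3: leaving a tube.} Suppose first that $r\le t^4$. On $\cE_n$, no tube in $\cP$ contains a closed set. Every cell of $\cP$ is therefore joined to an exit by a path of positive $\hw$-weight and length at most $C\ell\le k$. Its weight is at least $(C_0r)^{-C\ell}=n^{-o(1)}$.

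If $r>t^4$, then by Hoeffding's inequality and (P1), with probability $1-o(1)$ every row of $\hM$ is within $1/t$ in total variation of the same row of $M$. An $M$-chain lies in $\cP$ at time $k$ with probability at most $C^\ell\theta^k=o(1)$. Hence the $\hM$-walk from any cell of $\cP$ reaches an exit within $k$ steps with probability at least $1/2$.

Combining the three steps, the walk from any cell completes a run by time $7t$ with probability at least $n^{-o(1)}$. A run contains one of the blocks $[jt,(j+1)t]$. Since $(R^7\one)_x$ is the $\widehat P_x$-probability that none of the first seven blocks is simple, $R^7$ has row sums at most $1-n^{-o(1)}$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:stationary}
On $\cE_n$, outside an event of probability $o(1)$, the stationary vector $\hpi$ is unique and
\[
\|\hpi-\rho\|_2+\|\hpi R\|_1\le n^{-1/2-c}.
\]
\end{lemma}

\begin{proof}
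By \eqref{eq:HS}, \eqref{eq:R}, and Markov's inequality, we may assume the conclusion of Lemma \ref{lem:escape} together with
\[
\|D\|_F\le n^{-c},\qquad\|\rho\|_2\lesssim n^{-1/2},\qquad\sum_{x,y}R(x,y)\lesssim1,\qquad\|\rho R\|_1\lesssim1/n.
\]
Let $\eta$ be any real row vector with $\eta\hM=\eta$, and put $a=\eta\one$. Then $\eta(I-R)=\eta A=a\rho+\eta D$, so $\eta R=(a\rho+\eta D)RG$. It follows that
\[
\|\eta R\|_1\le n^{o(1)}\Big(|a|\,\|\rho R\|_1+\|\eta D\|_\infty\sum_{x,y}R(x,y)\Big)\le n^{o(1)}\big(|a|/n+n^{-c}\|\eta\|_2\big).
\]
Since $\eta-a\rho=\eta D+\eta R$, the same bound holds for $\|\eta-a\rho\|_2$. If $a=0$, this forces $\eta=0$, which proves uniqueness. For $\eta=\hpi$, it first gives $\|\hpi\|_2\lesssim n^{-1/2}$ and then the stated estimates.
\end{proof}

\subsection{Fluctuations of the Estimated Invariant Measure: Full Proofs}\label{app:final}

We use the following form of Stein's method \cite[Section 3.2]{ross}. Suppose that the centered variables $Z_y$ have a dependency graph whose neighborhoods have size at most $\Delta$, and that their sum has variance $\tau^2>0$. Then the Wasserstein distance from $\tau^{-1}\sum_yZ_y$ to $\mathcal N(0,1)$ is at most
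\begin{equation}\label{eq:stein}
\frac{\Delta^2}{\tau^3}\sum_y\E|Z_y|^3+\frac{C\Delta^{3/2}}{\tau^2}\Big(\sum_y\E Z_y^4\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Theorem \ref{thm:traps}, $\Prob(\cE_n)\ge c$. Events of probability $o(1)$ therefore remain negligible after conditioning on $\cE_n$, and uniqueness follows from Lemma \ref{lem:stationary}.

Since $(I-M)g=\varphi-\pi\varphi$ and $\hpi\hM=\hpi$, we have $\hpi\varphi-\pi\varphi=\hpi\xi$. Using $\hpi=\hpi(A+R)$, write
\[
\hpi\xi=S_{2t}+(\rho A-\pi A_{2t})\xi+(\hpi-\rho)A\xi+\hpi R\xi.
\]
By \eqref{eq:hoeffding} and Lemma \ref{lem:xi}, both $\|\xi\|_\infty$ and $\|A\xi\|_2$ are $\lesssim r^{-1/2}$ with probability $1-o(1)$. By \eqref{eq:R} and Lemma \ref{lem:stationary}, the last three terms are then $o(N^{-1/2})$ in probability on $\cE_n$. Lemma \ref{lem:xi} also gives $\E(S_{2t}-S_\ell)^2=o(1/N)$. It remains to find the conditional limit law of
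\[
S_\ell=\sum_yZ_y,\qquad Z_y=(\pi A_\ell)_y\,\xi_y.
\]

If $\sigma^2(\varphi)=0$, then $\E S_\ell^2=o(1/N)$, and any $\kappa_n$ satisfying \eqref{eq:kappa} will do. Otherwise set
\begin{equation}\label{eq:kappaformula}
\kappa_n=\frac{\sum_y\pi_yv_yz_y}{\sum_y\pi_yv_y},
\end{equation}
where $z$ solves \eqref{eq:zeq}. By \eqref{eq:z}, this satisfies \eqref{eq:kappa} after multiplication by a factor $1+o(1)$. In particular, $\kappa_n\asymp1/N$. By Lemma \ref{lem:xi} and (P5), $\E S_\ell^2/\kappa_n\to\sigma^2(\varphi)$.

Each $Z_y$ is centered and depends only on the rows from which $y$ can be reached in at most $\ell$ steps. By (P1), there is a dependency graph with $\Delta\le C^\ell=n^{o(1)}$, and $0\le(\pi A_\ell)_y\le C^\ell/n$. With \eqref{eq:hoeffding}, this gives $(\E Z_y^4)^{1/4}\le n^{-1+o(1)}r^{-1/2}$.

Discard the $n^{o(1)}$ terms that depend on a row in $\cP$. Their sum is $o(N^{-1/2})$ in $L^2$, and the remaining sum is independent of $\cE_n$. For this remaining sum, the bound \eqref{eq:stein} is $n^{-1/2+o(1)}$. This completes the proof.
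\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consistent}]
If $r\to\infty$, then $\Prob(\cE_n)\to1$. Theorem \ref{thm:clt} and (P1) give $\hpi\varphi\to\int\varphi\,d\mu^*$ in probability for every smooth $\varphi$. This suffices because $X$ is compact. If $r$ is bounded along a subsequence, then the fixed orbit $\gamma_0$ is trapped with probability bounded below along it. The resulting stationary measure is supported within $Ch$ of $\gamma_0$, so it stays a positive distance from $\mu^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:balanced}]
Under \eqref{eq:balanced}, $\kappa_n$ and all the $z_y$ equal $(1+o(1))/(N-n)$. This gives \eqref{eq:intro}.

By \eqref{eq:HS} and Lemma \ref{lem:stationary}, $\|\hpi-\pi A_\ell\|_2=o(n^{-1/2})$ in probability on $\cE_n$. By Lemmas \ref{lem:compare} and \ref{lem:renewal}, the sum $\sum_y(\pi A_\ell)_y^2/\pi_y$ has mean
\[
\sum_yN_yz_y+o(1)=\frac N{N-n}+o(1).
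\]
Its terms are at most $n^{-1+o(1)}$, and each is independent of all but $n^{o(1)}$ others, so its variance tends to zero. Subtracting $1$ gives the second claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abp} L.~Addario-Berry, B.~Balle, and G.~Perarnau. Diameter and stationary distribution of random $r$-out digraphs. \emph{Electron. J. Combin.} 27, 2020.
\bibitem{baladi} V.~Baladi. \emph{Positive Transfer Operators and Decay of Correlations}. World Scientific, 2000.
\bibitem{bs} E.~Bolthausen and A.-S.~Sznitman. On the static and dynamic points of view for certain random walks in random environment. \emph{Methods Appl. Anal.} 9, 2002.
\bibitem{bcs} C.~Bordenave, P.~Caputo, and J.~Salez. Random walk on sparse random digraphs. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{bg} J.~Botvinick-Greenhouse. Invariant measures for data-driven dynamical system identification: analysis and application. arXiv:2502.05204, 2025.
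\bibitem{bowen} R.~Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Lecture Notes in Math. 470, Springer, 1975.
\bibitem{erdos} P.~Erd\H os. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem{hby} Y.~Huang, J.~Botvinick-Greenhouse, and Y.~Yang. Data-adaptive learning of dynamical systems by matching transfer operators and invariant measures. arXiv:2607.00391, 2026.
\bibitem{hunt} F.~Y.~Hunt. A Monte Carlo approach to the approximation of invariant measures. \emph{Random Comput. Dynam.} 2, 1994.
\bibitem{jk} O.~Junge and P.~Koltai. Discretization of transfer operators using a sparse hierarchical tensor basis: the sparse Ulam method. arXiv:0802.4006, 2008.
\bibitem{kks} S.~Klus, P.~Koltai, and C.~Sch\"utte. On the numerical approximation of the Perron--Frobenius and Koopman operator. arXiv:1512.05997, 2015.
\bibitem{lanford} O.~E.~Lanford III. Informal remarks on the orbit structure of discrete approximations to chaotic maps. \emph{Experiment. Math.} 7, 1998.
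\bibitem{li} T.-Y.~Li. Finite approximation for the Frobenius--Perron operator. A solution to Ulam's conjecture. \emph{J. Approx. Theory} 17, 1976.
\bibitem{massoulie} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{Proc. STOC}, 2014.
\bibitem{murraythesis} R.~Murray. \emph{Discrete Approximation of Invariant Densities}. PhD thesis, University of Cambridge, 1997.
\bibitem{murray} R.~Murray. Optimal partition choice for invariant measure approximation for one-dimensional maps. \emph{Nonlinearity} 17, 2004.
\bibitem{ross} N.~Ross. Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 2011.
\bibitem{ruelle} D.~Ruelle. Zeta-functions for expanding maps and Anosov flows. \emph{Invent. Math.} 34, 1976.
\bibitem{schweitzer} P.~J.~Schweitzer. Perturbation theory and finite Markov chains. \emph{J. Appl. Probab.} 5, 1968.
\bibitem{ulam} S.~M.~Ulam. \emph{A Collection of Mathematical Problems}. Interscience, 1960.
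\end{thebibliography}

\end{document}
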